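\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\title{From frontier estimation to Gaussian regression with high power-transformed data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sample of size $n$ lying below a $\beta$-H\"older frontier in dimension $d$ is compared with the Gaussian white noise model whose drift is this frontier. The conditional density is assumed to behave like a power $\gamma-1\in[0,1)$ of the distance to the frontier. When the design density and the distribution of the relative efficiency are known, we find the exact order of the smallest noise level that can be simulated from the sample in total variation. For a uniform conditional distribution it is $n^{-2\beta/(2\beta+d)}$. Sharp thresholds are also given for the converse simulation and for a range of finite resolutions. The construction uses high complex powers of the data and Hermite polynomials. When $\gamma$ and the remaining H\"older factor of the density are unknown, it still yields a randomized estimator with the minimax uniform rate, whose stochastic error is exactly Gaussian outside an event of polynomially small probability. Honest confidence bands of optimal width follow. The H\"older class of the frontier is known throughout.
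\end{abstract}

\section{Introduction}

Consider $n$ independent copies $(X_i,Y_i)$ of a random pair $(X,Y)$ with support
$$
S=\{(x,y)\in[0,1]^d\times\mathbb{R};\ 0\le y\le g(x)\},
$$
where the frontier $g$ is unknown and $\beta$-H\"older. If $Y$ given $X=x$ is uniform, then $\E((p+1)Y^p\mid X=x)=g^p(x)$. Girard and Jacob used this identity, with $p\to\infty$, to estimate $g$ by kernel regression~\cite{GJ08} and then by local polynomial regression~\cite{GJ09}. Their aim was to bring the methods of regression, and the gains it draws from smoothness, to the frontier problem.

This aim is only partly met. The analysis in~\cite{GJ09} requires $hp\to0$, where $h$ is the bandwidth. Its variance term $1/(nhp)$ is thus larger than $1/n$, however smooth $g$ may be. A similar restriction appears for the high order moment estimators of~\cite{GGS}. Envelope estimators~\cite{KT,HPT,HVK,JMR} do reach the optimal rate, which is $n^{-\beta/(\beta+d)}$ in the uniform case, but they are driven by a few extreme values. Meister and Rei\ss~\cite{MR} proved, for $d=1$, $\beta>2$ and error densities with jumps, that regression with such errors is asymptotically equivalent to a Poisson experiment. This contrasts with regular errors, which lead to Gaussian white noise~\cite{BL,GN,Reiss}.

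We ask how far a frontier problem can be turned into a Gaussian regression problem, by any transformation of the data. Let $\cE_n$ be the experiment generated by the sample, and let $\cG_\eps$ be the experiment in which one observes
$$
dZ(x)=g(x)\,dx+\eps\,dW(x),\qquad x\in[0,1]^d,
$$
where $dW$ is Gaussian white noise. For experiments $\cE=(P_g)$ and $\cG=(Q_g)$, the deficiency~\cite{LeCam} is
$$
\delta(\cE,\cG)=\inf_K\sup_g\|KP_g-Q_g\|_{TV},
$$
the infimum being over Markov kernels. If $\delta(\cE_n,\cG_\eps)\to0$, every estimator, test or confidence set designed for $\cG_\eps$ can be run on the transformed sample, and has asymptotically the same distribution there.

Suppose that $Y/g(X)$ is independent of $X$, with a density that behaves like $(1-v)^{\gamma-1}$ at $v=1$, where $1\le\gamma<2$. Suppose also that this density and that of $X$ are known (condition $H$ below). We prove that
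$$
\delta(\cE_n,\cG_{\eps_n})\to0\iff\eps_n\,n^{2\beta/D}\to\infty,\qquad D=2\beta+d+(\gamma-1)(2\beta-d)_+,
$$
and that
$$
\delta(\cG_{\eps_n},\cE_n)\to0\iff\eps_n\,n^{(2\beta+d)/(2\beta\gamma)}\to0 .
$$
In the uniform case, the two critical noise levels are $n^{-2\beta/(2\beta+d)}$ and $n^{-(2\beta+d)/(2\beta)}$. For every $\gamma\in[1,2)$, a noise level of smaller order than $n^{-1/2}$ can be produced if and only if $\beta>d/2$.

The first threshold is too high to preserve the minimax rate of estimation. The obstruction comes from fine scales, which estimators do not use. We therefore also find the critical noise level, with its exact logarithmic factor, when the white noise is only required up to a finite resolution in a wide range. At the coarsest resolution of this range, nothing is lost in the uniform rate $(\log n/n)^{\beta/(\beta\gamma+d)}$. This yields an estimator that is rate optimal and whose stochastic error is Gaussian in total variation. It can be built without knowing $\gamma$, the design density or the conditional distribution, under a H\"older condition on the density.

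Several ingredients have precedents. Correcting a preliminary estimator by means of the points near the frontier gives unbiased estimators of linear functionals~\cite{KT,RS}, with Gaussian limits in distribution. Signed kernels were used by Lou, Bresler and Pananjady~\cite{LBP} to map a uniform, Erlang or Laplace location observation to a Gaussian one, with a variance inflated by a logarithmic factor; see also~\cite{LBP2}. We use the same principle, but our kernel acts on a Poisson number of points, and its error is proportional to the signal. This last property removes the logarithm from the first threshold. Our lower bounds compare Bayes risks in sign guessing problems, in the spirit of~\cite{BZ,RSH}. To our knowledge, the thresholds above are new even for $d=\gamma=1$.

The transformation is built in Section~\ref{preli}, and the three thresholds are established in Section~\ref{main}. Unknown distributions are treated in Section~\ref{general}. Appendix~I contains the Hermite polynomial argument and Appendix~II the auxiliary lemmas.

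\section{Preliminary results}
\label{preli}

Fix $\beta>0$, $L>0$ and $0<g_{\min}<g_{\max}$, and let $k$ be the largest integer smaller than $\beta$. The parameter set $\Sigma$ consists of the functions $g:[0,1]^d\to[g_{\min},g_{\max}]$ whose partial derivatives of order $k$ are H\"older with exponent $\beta-k$ and constant $L$. Until Section~\ref{general} we work under
\[
H:\begin{bmatrix}
X\text{ has a density }f\text{ bounded away from }0\text{ and }\infty\text{ on }[0,1]^d,\\
Y=g(X)V,\text{ where }g\in\Sigma\text{ and }V\text{ is independent of }X,\\
V\text{ has density }(1-v)^{\gamma-1}q(v)\text{ on }(0,1),\\
1\le\gamma<2,\quad q\text{ is positive and }C^2\text{ on }[0,1],\\
f,\ \gamma\text{ and }q\text{ are known}
\end{bmatrix}.
\]
The uniform case is $\gamma=1$, $q=1$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $g$ and may change from line to line. The squared Hellinger distance $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ is subadditive over products, and $\|P-Q\|_{TV}\le d_H(P,Q)$.

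A \emph{resolution} is an integer $J=2^{jd}$, $j\ge0$. Let $\cV_J$ be the space of functions that are polynomials of degree at most $k$ on each of the $J$ dyadic cubes of side $2^{-j}$. By Taylor's formula, the orthogonal projection $\Pi_J$ onto $\cV_J$ satisfies
\begin{equation}
\label{approx}
\|g-\Pi_Jg\|_\infty\le c_0J^{-\beta/d},\qquad g\in\Sigma .
\end{equation}
We write $\cG_{\eps,J}$ for the restriction of $\cG_\eps$ to $\cV_J$. It consists of independent $N(\langle g,\varphi\rangle,\eps^2)$ observations, with $\varphi$ running through an orthonormal basis of $\cV_J$.

Set $\kappa=1/\gamma-1/2\in(0,1/2]$ and
$$
\rho_m(N)=\max\{N^{\kappa}m^{-1/\gamma},\ N^{1/2}m^{-1}\}.
$$
The maximum is the first term when $N\le m$. For $t\ge1$,
\begin{equation}
\label{rho}
t^\kappa\rho_m(N)\le\rho_m(tN)\le t^{1/2}\rho_m(N),\qquad\rho_{m/t}(N)\le t\rho_m(N).
\end{equation}
With $D$ as in the introduction, define
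$$
N_n=n^{2d/D},\quad\eps_n^*=n^{-2\beta/D},\quad J_n=\Big(\frac{n}{\log n}\Big)^{d/(\beta\gamma+d)},\quad r_n=J_n^{-\beta/d}.
$$
One checks that
\begin{equation}
\label{scales}
\rho_n(N_n)=N_n^{-\beta/d}=\eps_n^*,\qquad nr_n^\gamma=J_n\log n,\qquad n^cJ_n\le N_n\le n^2
\end{equation}
for some $c>0$ and all large $n$.

A \emph{Poisson sample of size $m$} is made of a Poisson number, with mean $m$, of copies of $(X,Y)$. Up to a total variation error $e^{-cn}$, a Poisson sample of size $n/2$ can be extracted from $\cE_n$, and $\cE_n$ can be extracted from a Poisson sample of size $2n$. Random allocation splits a Poisson sample into independent Poisson samples.

The first step is to superpose powers of the data so as to estimate the frontier itself, and not its $p$-th power, without bias. Let $M(z)=\E V^z$, and let $p_0\ge1$ be given by Lemma~\ref{moments}.

\begin{proposition}
\label{power}
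For each $p\ge p_0$ there is a real function $\psi_p$ on $(0,\infty)$, vanishing on $(0,e^{-2/p}]$, such that $|\psi_p(y)|\le Cp^{\gamma-1}y^p$ and
$$
\E\,\psi_p(uV)=u-1\qquad\text{whenever }|\log u|\le1/p .
$$
\end{proposition}

\begin{proof}
Let $\chi$ be a $C^\infty$ function, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Put $F_p(s)=p(e^{s/p}-1)\chi(s)$ and $\widehat F_p(w)=\int e^{-ws}F_p(s)\,ds$. Four integrations by parts give $|\widehat F_p(w)|\le Ce^{2\Re w}|w|^{-4}$ for $\Re w\ge1$, uniformly in $p$. Define
\begin{equation}
\label{psi}
\psi_p(y)=\frac1{2\pi ip}\int_{1-i\infty}^{1+i\infty}\frac{y^{pw}}{M(pw)}\,\widehat F_p(w)\,dw,
\end{equation}
which is real by conjugate symmetry. By Lemma~\ref{moments}, the integrand is analytic on $\Re w\ge1$ and bounded there by $Cp^\gamma(e^2y^p)^{\Re w}|w|^{\gamma-4}$. This gives the bound on $\psi_p$. If $e^2y^p\le1$, moving the contour to $\Re w=+\infty$ shows that $\psi_p(y)=0$. Finally, $\E(uV)^{pw}=u^{pw}M(pw)$. Fubini's theorem and Laplace inversion thus yield $\E\psi_p(uV)=F_p(p\log u)/p$, which is $u-1$ on the stated range.
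\end{proof}

In the uniform case, $y^z/M(z)=(z+1)y^z$. So~(\ref{psi}) is a mixture of the transformations of~\cite{GJ08,GJ09} over complex exponents with real part $p$.

The second step turns a sum of few terms into a Gaussian variable with the same mean. The central limit theorem would leave an error polynomial in the number of terms. The next result, proved in Appendix~I, leaves an exponentially small one.

\begin{proposition}
\label{hermite}
Let $\lambda\ge1$. There is a Markov kernel, depending only on $\lambda$, with the following property. Let $N$ be Poisson with mean at most $\lambda$. Let $\xi_1,\xi_2,\dots$ be i.i.d.\ and independent of $N$, with $|\xi_i|\le1/(32\sqrt\lambda)$, and set $\theta=\E\sum_{i\le N}\xi_i$. Then the kernel maps $(\xi_1,\dots,\xi_N)$ to a real variable whose distribution $Q$ satisfies
$$
d_H^2(Q,N(\theta,1))\le C\theta^2e^{-\lambda},
$$
where $C$ is an absolute constant.
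\end{proposition}

We now combine the two steps. A \emph{layer of resolution $J$} is either $\cV_J$ or the orthogonal complement of $\cV_{J/2^d}$ in $\cV_J$. It has an orthonormal basis $(\varphi)$ obtained by rescaling a fixed finite family to each cube of a partition into cubes of volume at most $2^d/J$. Thus $\|\varphi\|_\infty\le C\sqrt J$, and each cube carries a fixed number $k_0$ of basis functions.

\begin{proposition}
\label{layer}
There is a constant $c_1$ with the following property. Consider a layer of resolution $J$, a given positive function $\tilde g$, and numbers $m>0$, $\lambda\ge1$ and $\eps\ge c_1\rho_m(J\lambda)$. Put
$$
p=p_0\max\{1,(m/(J\lambda))^{1/\gamma}\}.
$$
From a Poisson sample of size $m$ one can generate a vector whose distribution $Q$ satisfies
$$
d_H^2\Big(Q,\bigotimes_\varphi N(\langle g,\varphi\rangle,\eps^2)\Big)\le C\eps^{-2}e^{-\lambda}\sum_\varphi\langle g-\tilde g,\varphi\rangle^2
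$$
for every $g\in\Sigma$ with $\|\log(g/\tilde g)\|_\infty\le1/p$.
\end{proposition}

\begin{proof}
Split the points of each cube at random among its $k_0$ basis functions. Different $\varphi$ then receive independent sets of points. Among the points given to $\varphi$, keep those with $Y_i>e^{-2/p}\tilde g(X_i)$, and compute
\begin{equation}
\label{xi}
\xi_i=\frac{k_0}{m\eps}\,\frac{\varphi(X_i)\tilde g(X_i)}{f(X_i)}\,\psi_p\Big(\frac{Y_i}{\tilde g(X_i)}\Big).
\end{equation}
Since $\psi_p$ vanishes at the discarded points, Proposition~\ref{power} gives
$$
\E\sum_i\xi_i=\langle g-\tilde g,\varphi\rangle/\eps .
$$
A point that is kept has $V_i>e^{-3/p}$. The number of such points is therefore Poisson with mean at most $Cm/(Jp^\gamma)\le C'\lambda$, where we may take $C'\ge1$. Since $Y_i/\tilde g(X_i)\le e^{1/p}$,
$$
|\xi_i|\le\frac{C\sqrt J\,p^{\gamma-1}}{m\eps}=\frac{Cp_0^{\gamma-1}\rho_m(J\lambda)}{\eps\sqrt\lambda}\le\frac1{32\sqrt{C'\lambda}}
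$$
if $c_1$ is large enough. Apply Proposition~\ref{hermite} with parameter $C'\lambda$, multiply its output by $\eps$ and add $\langle\tilde g,\varphi\rangle$. It remains to sum the squared Hellinger distances over $\varphi$.
\end{proof}

With a single layer, $\lambda$ has to be of order $\log n$ to absorb the error of $\tilde g$. Several layers with different exponents $p$ avoid this.

\begin{proposition}
\label{multi}
For each $A>0$ there are constants $B$, $c_2$ and $C$ such that the following holds for all large $n$. Let $J\ge J_n$ be a resolution and let $\lambda\ge1$. Assume that $\lambda\ge B\log n$ or that $J\ge J_n\log^3n$. If $\eps\ge c_2\rho_n(J\lambda)$, then
$$
\delta(\cE_n,\cG_{\eps,J})\le C\eps^{-1}J^{-\beta/d}e^{-\lambda/2}+Cn^{-A}.
$$
\end{proposition}

\begin{proof}
Use a Poisson sample of size $n/4$ to compute the estimator $\tilde g$ of Lemma~\ref{pilot}, at the largest resolution not exceeding $J_n$. Outside an event of probability $n^{-A}$, we have $\|\log(g/\tilde g)\|_\infty\le Cr_n$. We argue conditionally on such a $\tilde g$.

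For $\ell\ge0$, put
$$
J^{(\ell)}=J2^{-\ell d},\qquad\lambda_\ell=\lambda2^{\ell d/2},\qquad m_\ell=c\,n2^{-\ell d\kappa/2},
$$
with $c$ such that $\sum_\ell m_\ell=n/4$. Let $\ell_0$ be the first index for which $\lambda_\ell\ge B\log n$. Either $\ell_0=0$, or $2^{\ell_0d}\le2^dB^2\log^2n$ and $J\ge J_n\log^3n$. In both cases $J^{(\ell_0)}\ge J_n$ for large $n$, so that $\tilde g\in\cV_{J^{(\ell_0)}}$.

Decompose $\cV_J$ into $\cV_{J^{(\ell_0)}}$ and the complements of $\cV_{J^{(\ell+1)}}$ in $\cV_{J^{(\ell)}}$, for $\ell<\ell_0$. Apply Proposition~\ref{layer} to the layer of index $\ell$, with parameter $\lambda_\ell$ and an independent Poisson sample of size $m_\ell$. Its two conditions are met. First, (\ref{rho}) gives
$$
\rho_{m_\ell}(J^{(\ell)}\lambda_\ell)\le c^{-1}2^{\ell d\kappa/2}\rho_n(J\lambda2^{-\ell d/2})\le c^{-1}\rho_n(J\lambda),
$$
so we may take $c_2=c_1/c$. Second, $J^{(\ell)}\lambda_\ell\ge J^{(\ell_0)}\lambda_{\ell_0}\ge Bnr_n^\gamma$ by~(\ref{scales}). The exponent used in each layer is thus at most $p_0\max\{1,B^{-1/\gamma}/r_n\}$, and the condition on $\tilde g$ holds if $B$ and $n$ are large enough.

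The layers with $\ell<\ell_0$ are orthogonal to $\tilde g$. By~(\ref{approx}), their total contribution to the squared Hellinger distance is at most
$$
C\eps^{-2}J^{-2\beta/d}\sum_{\ell\ge0}2^{2\ell\beta}e^{-\lambda_\ell}\le C\eps^{-2}J^{-2\beta/d}e^{-\lambda},
$$
because $\lambda_\ell-\lambda\ge2^{\ell d/2}-1$. The last layer contributes at most $C\eps^{-2}n^{-B}\le Cn^{2-B}$. We take $B\ge2A+2$. The target distribution does not depend on $\tilde g$, so the conditioning can be removed.
\end{proof}

\section{Comparison with the Gaussian experiments}
\label{main}

All three lower bounds use the same perturbations. Let $\eta$ be a nonzero $C^\infty$ function with compact support in $(0,1)^d$ and $0\le\eta\le1$, and put $\bar\eta=\int\eta$. For each cube $I$ of resolution $J$, let $\eta_I$ be the copy of $\eta$ rescaled to $I$. With $g_0=(g_{\min}+g_{\max})/2$, there is a constant $c_3$ such that
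\begin{equation}
\label{prior}
g_\tau=g_0+a\sum_I\tau_I\eta_I\in\Sigma\qquad\text{if }|\tau_I|\le1\text{ and }0\le a\le c_3J^{-\beta/d}.
\end{equation}
If $\tau$ is random and a kernel has total variation error at most $\delta$ on $\Sigma$, then the joint distribution of $\tau$ and the output is also reproduced within $\delta$. Note too that increasing $\eps$ makes the Gaussian experiments less informative, since noise can be added.

\begin{theorem}
\label{th1}
Under $H$, $\delta(\cE_n,\cG_{\eps_n})\to0$ if and only if $\eps_n/\eps_n^*\to\infty$. Moreover, $\delta(\cE_n,\cG_{\eps_n})\to1$ if $\eps_n/\eps_n^*\to0$.
\end{theorem}

\begin{proof}
Suppose that $\eps_n/\eps_n^*\to\infty$. Apply Proposition~\ref{multi} with $\lambda=1$ and the smallest resolution $J\ge N_n$, which is allowed by~(\ref{rho}) and~(\ref{scales}). Complete the output with pure noise on the orthogonal complement of $\cV_J$. This costs at most $\|g-\Pi_Jg\|_2/\eps_n$ in total variation. Hence
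$$
\delta(\cE_n,\cG_{\eps_n})\le C\eps_n^*/\eps_n+Cn^{-A}\to0 .
$$

For the lower bounds, we may replace $\cE_n$ by a Poisson sample of size $2n$. Let the $\tau_I$ in~(\ref{prior}) be independent uniform signs. In the Gaussian experiment, the variables $Z_I=\sqrt J\eps^{-1}\int_I(dZ-g_0\,dx)$ are independent given $\tau$, with
\begin{equation}
\label{mu}
Z_I\sim N(\tau_I\mu,1),\qquad\mu=\frac{\bar\eta\,a}{\eps\sqrt J}.
\end{equation}
In the frontier experiment, let $P_I^\pm$ be the distribution of the points above the cube $I$ when $\tau_I=\pm1$, and let $L_I=dP_I^-/dP_I^+$. Given the sample, the $\tau_I$ are independent, with means $\bar\tau_I=(1-L_I)/(1+L_I)$. They are also conditionally independent of the output of any kernel.

For Poisson processes with finite intensities $\ell\nu$ and $\nu$, the total variation distance is at most $\int|\ell-1|d\nu$. The $s$-th moment of their likelihood ratio under the second process is $\exp\int(\ell^s-1-s(\ell-1))d\nu$. Lemma~\ref{ratio} therefore gives
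\begin{equation}
\label{renyi}
\|P_I^+-P_I^-\|_{TV}\le\frac{Cna}J,\qquad\log\E^+L_I^s\le\frac{c_4n(sa)^\gamma}J\quad(2\le s\le1/a),
\end{equation}
where $\E^+$ is the expectation under $P_I^+$. We deduce that
\begin{equation}
\label{tv}
\E|\bar\tau_I|=\|P_I^+-P_I^-\|_{TV}\le\frac{Ca}{\sqrt J\rho_n(J)} .
\end{equation}
For $J\ge n$, this is the first bound in~(\ref{renyi}). For $J<n$, take $s=(J/n)^{1/\gamma}/a$, so that the claim reads $\E^+(L_I-1)_+\le C/s$. This is trivial if $s<2$. Otherwise it follows from $(L_I-1)_+\le L_I^s/s$ and the second bound.

Now let $\eps=\omega\eps_n^*$ with $\omega>0$ fixed. For a constant $T\ge1$, let $J$ be the smallest resolution with $J\ge TN_n$, and let $a=c_3J^{-\beta/d}$. Then $\sqrt J\mu\asymp T^{-\beta/d}/\omega$, so $\mu\to0$. By~(\ref{rho}) and~(\ref{tv}),
$$
\E|\bar\tau_I|\le C\omega T^{-\kappa}\mu\le\mu/4
$$
if $T$ is large enough. When $\omega$ is small, $T=1$ suffices.

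Let $U$ be the number of cubes with $\tau_IZ_I>0$. In the Gaussian experiment, $U$ is binomial with parameters $J$ and $\Phi(\mu)\ge1/2+\mu/3$, where $\Phi$ is the standard normal distribution function. Suppose instead that the $Z_I$ are produced by a kernel. Given the sample and the output, $U$ is stochastically dominated by a sum of independent Bernoulli variables with parameters $(1+|\bar\tau_I|)/2$. Since the $\bar\tau_I$ are independent, $U$ is dominated by a binomial variable with parameters $J$ and $1/2+\mu/8$. The central limit theorem, applied to the event $\{U>J(1/2+\mu/4)\}$, gives
$$
\delta(\cE_n,\cG_\eps)\ge\Phi(\sqrt J\mu/6)-\Phi(-\sqrt J\mu/4)-o(1).
$$
The lower limit of the right-hand side is positive for every $\omega$, and it tends to $1$ as $\omega\to0$. Monotonicity in $\eps$ and extraction of subsequences complete the proof.
\end{proof}

At a finite resolution, a smaller noise level is possible. The obstruction then lies in the tails of the Gaussian distribution.

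\begin{theorem}
\label{th2}
Suppose that $H$ holds. Let $J=J(n)$ be resolutions such that
$$
J\ge J_n,\qquad\Lambda:=\log(N_n/J)\to\infty,\qquad J\Lambda\le n,
$$
and put $\eps_{n,J}=n^{-1/\gamma}(J\Lambda)^{1/\gamma-1/2}$.
\begin{enumerate}
\item[(i)] For each $A>0$ there is $C$ such that, for large $n$, $\delta(\cE_n,\cG_{\eps_n,J})\le(J/N_n)^A$ whenever $\eps_n\ge C\eps_{n,J}$.
\item[(ii)] There is $c>0$ such that $\delta(\cE_n,\cG_{\eps_n,J})\to1$ whenever $\eps_n\le c\,\eps_{n,J}$.
\end{enumerate}
\end{theorem}

Since $J\Lambda\le N_n$, the condition $J\Lambda\le n$ is automatic when $\beta\ge d/2$.

\medskip
\begin{proof}
Note that $\eps_{n,J}=\rho_n(J\Lambda)$.

(i) Apply Proposition~\ref{multi} with $2A+1$ in place of $A$ and with $\lambda=B'\Lambda$, where $B'$ is a large constant. If $J<J_n\log^3n$, then $\Lambda\ge c\log n$ by~(\ref{scales}), so $\lambda\ge B\log n$ as required. The condition on $\eps_n$ holds by~(\ref{rho}) if $C$ is large. Moreover,
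$$
\eps_n^{-1}J^{-\beta/d}\le J^{-\beta/d}/\rho_n(J)\le(N_n/J)^{\beta/d+1/2}.
$$
As $e^{-\lambda/2}=(J/N_n)^{B'/2}$ and $n^{-2}\le J/N_n$, the result follows.

(ii) Put $R^2=c_5\Lambda$, with $c_5\le1$ to be chosen, and $t=(JR^2/n)^{1/\gamma}\le1$. By~(\ref{rho}) and monotonicity, it is enough to treat
$$
\eps=\omega\rho_n(JR^2)=\frac{\omega t}{R\sqrt J}
$$
for a small constant $\omega\le1$. We keep the notation of the previous proof. Let $a$ be the largest number such that $a\le c_3J^{-\beta/d}$ and $\mu R\le1$. Since $\eps\le\rho_n(N_n)=N_n^{-\beta/d}$,
$$
J\mu^2R^2\ge\min\{J,\ c\,e^{2\beta\Lambda/d}\}.
$$
Also $J\ge n^c$ and $\Lambda\le2\log n$. We can therefore fix $c_5$, independently of $\omega$, so that
\begin{equation}
\label{signal}
J\mu^2R^2e^{-R^2}\to\infty .
\end{equation}
Consider the selected set $\mathcal I=\{I:Z_I<-R\}$ and the score $U=-\sum_{I\in\mathcal I}\tau_I$. Let $\pi$ be the probability of $\{Z_I<-R\}$ in the Gaussian experiment. For large $n$, $\pi\ge\Phi(-R)/2\ge e^{-R^2}$. Define
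$$
\Omega=\{|\mathcal I|\le2J\pi,\ U\ge J\pi\mu R/2\}.
$$

In the Gaussian experiment, $\E(-\tau_I\mid Z_I)=\tanh(-\mu Z_I)\ge3\mu R/4$ on $\{Z_I<-R\}$. Thus $U$ has mean at least $3J\pi\mu R/4$ and variance at most $J\pi$, while $|\mathcal I|$ is binomial with mean $J\pi$. By~(\ref{signal}) and Chebyshev's inequality, $\PP(\Omega)\to1$.

Suppose now that the $Z_I$ are produced by a kernel. Define $s$ by
$$
s+1=\frac ta=\frac{\bar\eta R^2}{\omega\mu R},
$$
so that $s\to\infty$. By~(\ref{renyi}),
$$
\E L_I^s=\tfrac12(\E^+L_I^s+\E^+L_I^{s+1})\le e^{c_4R^2}.
$$
Put $x=(c_4+2)R^2/s$. If $\omega$ is small enough, then $x\le\mu R/8$. Using $y_+\le e^{sy}/s$, we get
$$
\E(\log L_I-x)_+\le e^{-2R^2}/s\le\mu Re^{-2R^2}.
$$
We have $-\bar\tau_I\le(\log L_I)_+$. Given the sample and the output, $U$ therefore has variance at most $|\mathcal I|$ and mean at most
$$
|\mathcal I|\,x+\sum_I(\log L_I-x)_+ .
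$$
On $\{|\mathcal I|\le2J\pi\}$, the first term is at most $J\pi\mu R/4$. The second term has expectation $o(J\pi\mu R)$. The inequalities of Markov and Chebyshev, together with~(\ref{signal}), give $\PP(\Omega)\to0$, uniformly over all kernels.
\end{proof}

We finally consider the simulation of a frontier sample from white noise.

\begin{theorem}
\label{th3}
Under $H$, $\delta(\cG_{\eps_n},\cE_n)\to0$ if and only if $\eps_n\,n^{(2\beta+d)/(2\beta\gamma)}\to0$.
\end{theorem}

\begin{proof}
Assume that the condition holds. Project the white noise observation onto $\cV_J$, with $J\asymp\eps_n^{-2d/(2\beta+d)}$, and truncate the result to $[g_{\min},g_{\max}]$. This gives $\bar g$ with $\E\|\bar g-g\|_2^2\le C\eps_n^{4\beta/(2\beta+d)}$. Draw a sample of size $n$ with frontier $\bar g$. Lemma~\ref{ratio} with $s=2$ bounds its squared Hellinger distance from a true sample by $Cn\int|\bar g-g|^\gamma$. The expectation of this bound is at most $Cn\eps_n^{2\beta\gamma/(2\beta+d)}$, which tends to $0$.

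For the converse, it suffices to treat $\eps=\omega n^{-(2\beta+d)/(2\beta\gamma)}$ with $\omega>0$ fixed. Take $J\asymp n^{d/(\beta\gamma)}$ and $a=c_3J^{-\beta/d}\asymp n^{-1/\gamma}$. Let the $\tau_I$ be independent and uniform on $\{-1,0,1\}$. The quantity $\mu'=a\|\eta_I\|_2/\eps$ is bounded. Given the white noise, the posterior distribution of $\tau_I$ has the form $\pi_I(t)\propto\exp(t\zeta_I-t^2\mu'^2/2)$, where $\zeta_I$ is a statistic. Hence
\begin{equation}
\label{logconcave}
\pi_I(0)^2=e^{\mu'^2}\pi_I(1)\pi_I(-1)\le C\pi_I(-1).
\end{equation}
Given $n$ points, let $\hat I$ be the cube containing the abscissa of the first point that lies strictly above $g_0-a\sum_I\eta_I$. Events involving $\hat I$ are understood to include the existence of such a point.

For a true sample, $\PP(\tau_{\hat I}=-1)=0$. Given $\tau$, a point lies above this function with probability at most $Ca^\gamma$. It does so in a given cube with $\tau_I=0$ with probability at least $ca^\gamma/J$. Therefore
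$$
\PP(\tau_{\hat I}=0)\ge c\,na^\gamma(1-Ca^\gamma)^n\ge c'>0 .
$$
For a simulated sample, $\hat I$ and $\tau$ are independent given the white noise. Then~(\ref{logconcave}) and Jensen's inequality give $\PP(\tau_{\hat I}=0)\le C\,\PP(\tau_{\hat I}=-1)^{1/2}$. A kernel with error $\delta$ must thus satisfy $c'-\delta\le C\sqrt\delta$, and $\delta$ is bounded away from $0$.
\end{proof}

\begin{remark}
Let $\gamma=1$, and let $\Psi(t)=t^{2\beta/(2\beta+d)}$ be the minimax $L_2$ rate in white noise of level $t$. Theorems~\ref{th1} and~\ref{th3} say that $\cE_n$ can simulate $\cG_\eps$ exactly when $\eps\gg\Psi(1/n)$, and that $\cG_\eps$ can simulate $\cE_n$ exactly when $1/n\gg\Psi(\eps)$. For $J\lambda\le m$, the noise variance in Proposition~\ref{layer} can be taken of order $1/(mp)$. This corresponds to the variance $1/(nhp)$ of~\cite{GJ09}, but the restriction $hp\to0$ has disappeared.
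\end{remark}

\section{A Gaussian frontier estimator under general conditions}
\label{general}

Proposition~\ref{hermite} only needs bounds on the $\xi_i$ and on their expected number. A small error in the model therefore shifts the mean of its output, but does not affect its Gaussian shape. This allows us to replace $H$ by
\[
H':\begin{bmatrix}
Y=g(X)V\text{ with }g\in\Sigma,\\
(X,V)\text{ has density }(1-v)^{\gamma-1}q(x,v)\text{ on }[0,1]^d\times(0,1),\\
\gamma\in[1,2)\text{ and }q\text{ are unknown},\\
q\text{ lies between two known positive constants},\\
q\text{ is H\"older with known exponent }\beta'\in(0,1]\text{ and known constant}
\end{bmatrix}.
\]
The design density is now unknown, and the distribution of $V$ may depend on $X$. The sequences $J_n$ and $r_n$ still refer to the true $\gamma$. Let $W_J=\sum_\varphi\zeta_\varphi\varphi$ denote a standard Gaussian element of $\cV_J$, the $\zeta_\varphi$ being independent $N(0,1)$ variables.

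\begin{theorem}
\label{th4}
Let $A>0$ and $1\le u_n\le\log n$. There are a randomized estimator $\hat g$, a resolution $\hat J$ and a level $\hat\eps$, all computed without knowing $\gamma$ or $q$, with the following property, uniformly under $H'$. On an enlarged probability space, outside an event of probability $O(n^{-A})$,
$$
\hat g=\Pi_{\hat J}\,g+b+\hat\eps\,W,
$$
$$
\|b\|_\infty\le r_nn^{-c},\qquad\hat J\asymp u_nJ_n,\qquad\hat\eps\,\hat J^{1/2}\asymp\frac{u_n^{1/\gamma}r_n}{\sqrt{\log n}} .
$$
Conditionally on $(\hat J,\hat\eps,b)$, the function $W$ has the distribution of $W_{\hat J}$.
\end{theorem}

\begin{proof}
Extract four independent Poisson samples of size $m=n/8$. All the bounds below hold outside events of probability $O(n^{-A})$.

Apply Lemma~\ref{pilot} to the first sample, with exponent $2$ in place of $\gamma$. This gives an estimator $\check g$ whose uniform error is at most a negative power of $n$. Let $t$ be a power of $2$ of order $n^{-c}$, with $c$ so small that $\|\check g-g\|_\infty\le t^2$ and $nt^{d+2}\ge n^{1/2}$.

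Divide $[0,1]^d$ into cubes $I$ of side $t$. For $u\in\{t,2t\}$, let $F_I(u)$ be the number of points of the second sample with $X_i\in I$ and $Y_i>(1-u)\check g(X_i)$, divided by $mt^d$. For every $x\in I$, its conditional mean is
$$
q(x,1)\,\frac{u^\gamma}\gamma\,\big(1+O(t^{\beta'})\big).
$$
The counts are Poisson with means at least $cn^{1/2}$. By Chernoff's bound, all their relative deviations are at most $n^{-1/5}$. Let $\hat\gamma$ be the projection onto $[1,2]$ of $\log_2(F_I(2t)/F_I(t))$, for one fixed cube $I$. On each cube $I$, put $\hat q(x)=\hat\gamma t^{-\hat\gamma}F_I(t)$. Then, for some $c'>0$,
\begin{equation}
\label{nuisance}
|\hat\gamma-\gamma|+\sup_x|\hat q(x)-q(x,1)|\le Cn^{-c'} .
\end{equation}
In particular, replacing $\gamma$ by $\hat\gamma$ changes $J_n$, $r_n$ and the powers used below by factors $1+o(1)$. We make this replacement in all tuning parameters.

The third sample and Lemma~\ref{pilot} now give $\tilde g$ with $\|\log(g/\tilde g)\|_\infty\le Cr_n$. Let $\hat J$ be the smallest resolution not below the estimate of $u_nJ_n$. Let $\lambda=B\log n$ and $\hat\eps=B'\rho_m(\hat J\lambda)$, where $B$ and then $B'$ are large constants. These choices have the announced orders.

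Run the construction of Proposition~\ref{layer} on the fourth sample, with the layer $\cV_{\hat J}$. As a working model, let $V$ have density $\hat\gamma(1-v)^{\hat\gamma-1}$, and replace $f$ by $\hat q/\hat\gamma$ in~(\ref{xi}). By Lemma~\ref{moments}, the constants of Proposition~\ref{power} are uniform over these working models. We have $1/p\asymp u_n^{1/\gamma}r_n$, and $\|\log(g/\tilde g)\|_\infty\le1/p$ if $B$ is large. By~(\ref{nuisance}), the bounds on the $\xi_i$ and on their expected number remain valid up to constants. So Proposition~\ref{hermite} still applies.

Only the mean changes. It becomes $\langle g-\tilde g+b_0,\varphi\rangle/\hat\eps$, where
$$
b_0(x)=\frac{\hat\gamma\tilde g(x)}{\hat q(x)}\int_0^1\psi_p\Big(\frac{vg(x)}{\tilde g(x)}\Big)\Big[(1-v)^{\gamma-1}q(x,v)-(1-v)^{\hat\gamma-1}\hat q(x)\Big]dv .
$$
The integrand vanishes unless $1-v\le3/p$. Hence
\begin{align*}
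|b_0(x)|&\le Cp^{\gamma-1}\int_0^{3/p}\big|w^{\gamma-1}q(x,1-w)-w^{\hat\gamma-1}\hat q(x)\big|\,dw\\
&\le Cp^{-1}\big(n^{-c'}\log n+p^{-\beta'}\big).
\end{align*}
Since $\Pi_{\hat J}$ is uniformly bounded in the supremum norm, $b=\Pi_{\hat J}b_0$ satisfies $\|b\|_\infty\le r_nn^{-c}$ for some $c>0$ and large $n$.

Let $\hat g$ be the element of $\cV_{\hat J}$ whose coefficients are the outputs of the construction. Given the first three samples, its distribution is within squared Hellinger distance $C\hat\eps^{-2}n^{-B}\le Cn^{2-B}$ of that of $\Pi_{\hat J}g+b+\hat\eps W_{\hat J}$. A maximal coupling concludes the proof.
\end{proof}

Let $w_J$ be the $(1-\alpha)$-quantile of $\|W_J\|_\infty$, for a fixed $\alpha\in(0,1)$. It involves no unknown quantity.

\begin{corollary}
\label{band}
The following statements hold uniformly under $H'$.
\begin{enumerate}
\item[(i)] If $u_n=1$, the band $\hat g\pm\big(\hat\eps\,w_{\hat J}+(c_0+1)\hat J^{-\beta/d}\big)$ contains $g$ on all of $[0,1]^d$ with probability at least $1-\alpha-O(n^{-A})$. Its width and $\|\hat g-g\|_\infty$ are $O(r_n)$ with probability $1-O(n^{-A})$.
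\item[(ii)] If $u_n=\log n$ and $\hat\sigma^2(x)=\hat\eps^2\sum_\varphi\varphi^2(x)$, then $(\hat g(x)-g(x))/\hat\sigma(x)$ converges in distribution to $N(0,1)$ for every $x$. With probability tending to one, $\hat\sigma(x)\asymp r_n(\log n)^{1/\gamma-1/2}$.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $\|W_J\|_\infty\le C\sqrt J\max_\varphi|\zeta_\varphi|$ and $\sum_\varphi\varphi^2(x)\asymp J$. Both statements then follow from Theorem~\ref{th4} and~(\ref{approx}). In~(ii), the bias is $O(r_n(\log n)^{-\beta/d})=o(\hat\sigma(x))$.
\end{proof}

\begin{remark}
The rate $r_n$ cannot be improved, even under $H$. Take $J\asymp J_n$ and $a=cr_n$. The $J$ frontiers $g_0-a\eta_I$ are at mutual uniform distances of order $r_n$. By Lemma~\ref{ratio} with $s=2$, their Kullback--Leibler divergences from $g_0$ are at most $Cna^\gamma/J\le Cc^\gamma\log n$. Fano's method~\cite[Theorem~2.5]{Tsy} applies if $c$ is small. The constants in our construction have not been optimized. The cases $\gamma<1$ and $\gamma\ge2$, as well as adaptation to $\beta$, are not treated here.
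\end{remark}

\section*{Appendix I: The Hermite kernel}

This appendix proves Proposition~\ref{hermite}. Let $\GG$ be the standard Gaussian measure and $\|\cdot\|$ the norm of $L_2(\GG)$. The monic Hermite polynomials $H_j$ are orthogonal, with $\|H_j\|^2=j!$, and
$$
G_\theta(z):=e^{\theta z-\theta^2/2}=\sum_{j\ge0}\frac{\theta^j}{j!}H_j(z)
$$
is the density of $N(\theta,1)$ with respect to $\GG$. Let $S_j$ be the $j$-th elementary symmetric polynomial in $\xi_1,\dots,\xi_N$. Since $\E S_j=\theta^j/j!$, the random polynomial
$$
P=\sum_{j=0}^NS_jH_j
$$
is an unbiased estimator of $G_\theta$. We correct it into a probability density. Put
$$
\xi_*=\frac1{32\sqrt\lambda},\qquad\Delta=[-8\sqrt\lambda,8\sqrt\lambda],
$$
so that $\GG(\Delta^c)\le e^{-32\lambda}$ and $|\theta|\le\sqrt\lambda/32$.

\medskip\noindent\emph{Positivity.} Assume that $N\le4\lambda$. For $E\subset\{1,\dots,N\}$, let $P_E$ be the polynomial built in the same way from $(\xi_l)_{l\in E}$. The recurrence $H_j=zH_{j-1}-(j-1)H_{j-2}$ gives, for $i\notin E$,
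$$
P_{E\cup\{i\}}=(1+\xi_iz)P_E-\xi_i\sum_{l\in E}\xi_lP_{E\setminus\{l\}} .
$$
We use the induction familiar from matching polynomials~\cite{HL} to show that $P_{E\cup\{i\}}\ge P_E/2>0$ on $\Delta$. We have $P_\emptyset=1$. If the claim holds for smaller sets, then $0<P_{E\setminus\{l\}}\le2P_E$ on $\Delta$, and so
$$
P_{E\cup\{i\}}\ge(1-\tfrac14-2N\xi_*^2)P_E\ge P_E/2 .
$$
Consequently,
\begin{equation}
\label{pos}
P\ge2^{-4\lambda}\ge e^{-3\lambda}\qquad\text{on }\Delta .
\end{equation}
Moreover, $|S_j|\le(N\xi_*)^j/j!$, whence
\begin{equation}
\label{norm}
\|P-1\|^2\le e^{N^2\xi_*^2}\le e^{\lambda/64}.
\end{equation}

\medskip\noindent\emph{The kernel.} For $u\in L_2(\GG)$, let $\bar u$ be its $\GG$-average over $\Delta$, and put $Tu=(u-\bar u)\mathbf 1_\Delta$. The operator $T$ is an orthogonal projection. If $\int u\,d\GG=0$, then $\bar u\,\GG(\Delta)=-\int_{\Delta^c}u\,d\GG$, and the Cauchy--Schwarz inequality gives
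\begin{equation}
\label{proj}
|\bar u|\le2e^{-16\lambda}\|u\mathbf 1_{\Delta^c}\|,\qquad\|u-Tu\|^2\le2\|u\mathbf 1_{\Delta^c}\|^2 .
\end{equation}
If $N>4\lambda$, the kernel draws from $\GG$. Otherwise it draws from the density $1+T(P-1)$ with respect to $\GG$. This function has integral one and equals $1$ outside $\Delta$. By~(\ref{pos}), (\ref{norm}) and~(\ref{proj}), it is at least $e^{-3\lambda}-2e^{-15\lambda}>0$ on $\Delta$. It is therefore a probability density.

\medskip\noindent\emph{The error.} Conditioning on $N$ gives
$$
\E\big(S_j\mathbf 1\{N\le4\lambda\}\big)=\frac{\theta^j}{j!}\,\PP(N+j\le4\lambda).
$$
The output thus has density $\ell=1+T(\bar P-1)$ with respect to $\GG$, where
$$
\bar P=1+\sum_{j\ge1}\frac{\theta^j}{j!}\,\PP(N+j\le4\lambda)\,H_j .
$$
Since $\PP(N+j>4\lambda)\le e^{j-4\lambda}\E e^N\le e^{j-2\lambda}$, we have
$$
\|\bar P-G_\theta\|^2\le e^{-4\lambda}\big(e^{e^2\theta^2}-1\big)\le C\theta^2e^{-3\lambda}.
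$$
Let $u=G_\theta-1=\int_0^\theta(z-s)G_s\,ds$. Minkowski's inequality bounds its $L_4(\GG)$ norm by $C|\theta|e^{2\theta^2}$. Then~(\ref{proj}) and the Cauchy--Schwarz inequality give
$$
\|u-Tu\|^2\le C\theta^2e^{4\theta^2}\GG(\Delta^c)^{1/2}\le C\theta^2e^{-15\lambda}.
$$
As $\ell-G_\theta=T(\bar P-G_\theta)-(u-Tu)$, it follows that $\|\ell-G_\theta\|^2\le C\theta^2e^{-3\lambda}$. Finally, $G_\theta\ge e^{-\lambda}$ on $\Delta$ and $\ell=1$ outside $\Delta$. Hence
$$
d_H^2(Q,N(\theta,1))=\int\frac{(\ell-G_\theta)^2}{(\sqrt\ell+\sqrt{G_\theta})^2}\,d\GG\le e^\lambda\|\ell-G_\theta\|^2\le C\theta^2e^{-\lambda},
$$
which proves Proposition~\ref{hermite}.

\section*{Appendix II: Auxiliary results}

The first lemma bounds the complex moments of $V$ from below.

\begin{lemma}
\label{moments}
Under $H$, there are $p_0\ge1$ and $c>0$ such that $|M(z)|\ge c|z|^{-\gamma}$ for $\Re z\ge p_0$. For the densities $\gamma(1-v)^{\gamma-1}$, the constants can be chosen uniformly in $\gamma\in[1,2]$.
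\end{lemma}

\begin{proof}
With $\vartheta(v)=(1-v)^{\gamma-1}(q(v)-q(1))$,
$$
M(z)=q(1)\frac{\Gamma(\gamma)\Gamma(z+1)}{\Gamma(z+1+\gamma)}+\int_0^1v^z\vartheta(v)\,dv .
$$
By Stirling's formula, the first term is $q(1)\Gamma(\gamma)z^{-\gamma}(1+O(1/|z|))$, uniformly for $\Re z\ge1$ and $\gamma\in[1,2]$. The second term vanishes when $q$ is constant. In general, $\vartheta(1)=0$ and $\vartheta''(v)=O(1+(\gamma-1)(1-v)^{\gamma-2})$ is integrable. Two integrations by parts show that the second term is $O(|z|^{-2})$, which is negligible since $\gamma<2$.
\end{proof}

The preliminary estimator is the local polynomial envelope studied in~\cite{JMR,DNS,STM}. We include a short proof of the bound we need.

\begin{lemma}
\label{pilot}
Let $\gamma\in[1,2]$ and $g\in\Sigma$. Assume that $Y\le g(X)$, and that
$$
\PP(X\in I,\ Y>g(X)-t)\ge c|I|t^\gamma
$$
for all cubes $I$ and all small $t$. Let $J\asymp J_n$ be a resolution. From a Poisson sample of size proportional to $n$, one can compute $\tilde g\in\cV_J$ such that, for each $A>0$, there is $C$ with
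$$
\PP(\|\tilde g-g\|_\infty>Cr_n)\le n^{-A}
$$
for large $n$.
\end{lemma}

\begin{proof}
On each cube $I$ of resolution $J$, let $\tilde g$ minimize $\int_IP$ among the polynomials $P$ of degree at most $k$ such that $P(X_i)\ge Y_i$ whenever $X_i\in I$. Ties are broken lexicographically, and $\tilde g=g_0$ on $I$ if there is no minimizer.

Let $P_0$ be a Taylor polynomial of $g$, with $|g-P_0|\le C_1r_n$ on $I$. Then $P_0+C_1r_n$ is feasible. Divide each $I$ into $K^d$ equal subcubes, where $K$ is a constant chosen below. Recall that $nr_n^\gamma/J\asymp\log n$. If $C_2$ is large enough, then with probability at least $1-n^{-A}$ every subcube contains a point with $Y_i>g(X_i)-C_2r_n$.

On this event, let $P$ be any feasible polynomial whose integral is at most that of $P_0+C_1r_n$. The polynomial $P_1=P-P_0+(C_1+C_2)r_n$ has average at most $Cr_n$ over $I$, and it is nonnegative at some point of each subcube. Write $\|P_1\|_I=\sup_I|P_1|$. By the equivalence of norms on polynomials of degree at most $k$, we have $P_1\ge-C_3\|P_1\|_I/K$ on $I$, and
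$$
c\|P_1\|_I\le\frac1{|I|}\int_I|P_1|\le Cr_n+\frac{2C_3}K\|P_1\|_I,
$$
where $c$ and $C_3$ depend only on $k$ and $d$. Choosing $K\ge4C_3/c$ gives $\|P_1\|_I\le Cr_n$. This shows both that the minimum is attained and that $|\tilde g-g|\le Cr_n$ on $I$.
\end{proof}

The last lemma expresses the one-sided nature of the problem: no single observation can be strong evidence for the lower of two close frontiers.

\begin{lemma}
\label{ratio}
Under $H$, let $g_{\min}\le t_-\le t_+\le g_{\max}$ with $t_+-t_-\le2a$, where $a$ is small enough. Let $\nu$ be the distribution of $t_+V$, and let $\ell$ be the density of $t_-V$ with respect to $\nu$. Then $\int|\ell-1|\,d\nu\le Ca$ and, for $2\le s\le1/a$,
$$
\int\big(\ell^s-1-s(\ell-1)\big)\,d\nu\le C(sa)^\gamma .
$$
\end{lemma}

\begin{proof}
Put $u=t_-/t_+$, so that $1-u\le Ca$. At the point $t_+v$, we have $\ell=0$ if $v\ge u$, and this set has measure at most $Ca^\gamma$. If $v<u$,
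$$
\ell=\frac1u\,\frac{q(v/u)}{q(v)}\Big(1-\frac{v(1-u)}{u(1-v)}\Big)^{\gamma-1}.
$$
Hence $\ell\le1+Ca$ everywhere, and
$$
|\ell-1|\le Ca+\mathbf 1\{\gamma>1\}\frac{Ca}{1-v}\qquad\text{for }v<u .
$$
Integration gives the first bound.

Since $sa\le1$, Taylor's formula on $[0,1+Ca]$ gives
$$
\ell^s-1-s(\ell-1)\le C\,\Upsilon(s|\ell-1|),\qquad\Upsilon(x)=\min(x,x^2).
$$
As $\Upsilon(x+y)\le4(\Upsilon(x)+\Upsilon(y))$, the second integral is at most
$$
C\Big(sa^\gamma+(sa)^2+\mathbf 1\{\gamma>1\}\int_0^\infty\Upsilon(sa/w)\,w^{\gamma-1}dw\Big).
$$
The first two terms are at most $(sa)^\gamma$. For $1<\gamma<2$, the last integral is a finite constant times $(sa)^\gamma$.
\end{proof}

\end{document}
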